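# Opportunistic Approachability at Blackwell's Rate: Two Objectives but Not Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study opportunistic approachability, in which a learner must steer its average $d$-dimensional payoff to a target determined by the convex hull of the adversary's actions, without knowing this hull in advance. Blackwell's rate $T^{-1/2}$ was known to be attainable only for scalar payoffs or for an adversary of dimension at most two. We show that, for general action sets, it is attainable up to logarithms exactly when $d\le 2$. We give an algorithm with rate $\tilde O((\sqrt n/T)^{1/d})$, where $n$ is the dimension of the learner's actions. For two objectives this improves the best known rate from $T^{-1/3}$ to $T^{-1/2}$. For $d\in\{2,3\}$ we prove that the dependence on both $n$ and $T$ is optimal up to a factor $T^{\epsilon}$. Finally, for every $\epsilon>0$ we construct one finite-dimensional game, with three objectives and a linear response function, that forces error $\Omega(T^{-1/3-\epsilon})$ at every horizon.

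## 1 Introduction

We work in the repeated vector-valued game of Blackwell (1956). On each round $t\in[T]$ a learner picks $p_t$ from a convex set $\mathcal P\subset\mathbb R^n$, an adversary picks $\ell_t$ from a convex set $\mathcal L$, and the learner observes $\ell_t$. The payoff $u(p_t,\ell_t)\in\mathbb R^d$ is bilinear, and we call its coordinates *objectives*. A *response function* $p^*:\mathcal L\to\mathcal P$ specifies what the learner would like to play against each known action.

In *strictly opportunistic approachability* (Bernstein et al., 2014; Marinov et al., 2026), the target consists only of the payoffs that the response obtains against mixtures of the actions actually played:
$$Q_T=\operatorname{conv}\{\ell_1,\dots,\ell_T\},\qquad S_T=\operatorname{conv}\{u(p^*(q),q):q\in Q_T\}.$$
The goal is to minimize
$$\mathrm{Err}_T=\operatorname{dist}\Big(\frac1T\sum_{t=1}^Tu(p_t,\ell_t),\,S_T\Big).$$

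If $Q_T$ is known in advance, the rate $O(T^{-1/2})$ is attainable (Blackwell, 1956; Bernstein & Shimkin, 2015). For unknown $Q_T$, Bernstein et al. (2014) obtained convergence through calibration. Mannor et al. (2014) obtained the rate $T^{-1/4}$ for related targets in unknown games. The best known rates are due to Marinov et al. (2026): $T^{-1/4}$ efficiently and $T^{-1/3}$ inefficiently, ignoring factors of $n$. They reach $T^{-1/2}$ when $d=1$ or $\dim\mathcal L\le2$, and ask whether it can be reached in higher dimensions or whether $T^{-1/3}$ is a lower bound.

However, applications typically have many actions and only a few objectives, and already for $d=2$ nothing better than the general bound was known. We determine the optimal exponent for every $d\ge2$.

**Example I: reward under a long-term constraint.** Let the two objectives be a reward and a cost. Let $p^*(q)$ maximize the reward against $q$ subject to nonpositive cost, and suppose this problem is feasible on $Q_T$, with value $\mathrm{OPT}(q)$. Then the average cost is at most $\mathrm{Err}_T$, and the average reward is at least $\inf_{q\in Q_T}\mathrm{OPT}(q)-\mathrm{Err}_T$. No strictly feasible action is needed.

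**Example II: constraints with no common solution.** Each round reveals a system of $d$ linear constraints $u(p,\ell_t)\le0$, such as limits on the error rates of $d$ groups. Suppose that every convex combination of the revealed systems has a solution, although no action need solve all of them. Let $p^*$ return a solution whenever one exists. Then every constraint holds on average up to $\mathrm{Err}_T$.

Our inner learner resembles the treatment of time-varying constraints by Garber & Kretzu (2024), which simplifies that of Guo et al. (2022). They keep the positive part of each constraint in the update without linearizing it, give it a weight fixed in advance, and charge violations to the movement of the iterates. The resulting bound holds on every interval.

We run one inner learner for each direction in payoff space. The difficulty is that the target grows, which changes the constraints and forces a direction to be learned again. We pay for this by revising the target points assigned to past rounds, and the interval guarantee lets us combine the two mechanisms. The split into an outer direction and an inner scalar learner is due to Mannor et al. (2014) and Marinov et al. (2026), and the latter also use a path-length analysis. Both restart the inner learner in every epoch, whereas we never do.

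### 1.1 Contributions (informally stated)

**I.** We give an algorithm with $\mathrm{Err}_T=\tilde O((\sqrt n/T)^{1/d})$ for every response function. For two objectives this is $\tilde O(n^{1/4}T^{-1/2})$. See Section 3.

**II.** For $d\in\{2,3\}$ and $n$ between a constant and $T^{2/(d+1)}$, we prove a lower bound that matches up to a factor $T^\epsilon$. See Section 4.

**III.** We show that with three objectives, neither fixing the game nor assuming a linear response improves the worst-case exponent. Together with the upper bound of Marinov et al., this makes the optimal exponent $1/2$ for $d=2$ and $1/3$ for every $d\ge3$. See Section 5.

The dimension of our hard games grows as $\epsilon\to0$. We do not determine the smallest $\dim\mathcal L$ at which the rate $T^{-1/2}$ fails.

## 2 Preliminaries

### 2.1 Assumptions and notation

Norms are Euclidean unless marked otherwise, and $x_+=\max\{x,0\}$. The horizon $T\ge2$ is known. The sets $\mathcal P$ and $\mathcal L$ are convex and compact, and $\mathcal P$ lies in the unit ball of $\mathbb R^n$. We assume $\|u(p,\ell)\|\le\|p\|$ for all $p\in\mathbb R^n$ and $\ell\in\mathcal L$. The response $p^*$ is arbitrary.

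Any bi-affine game with $\|u\|\le1$ takes this form after appending constant coordinates, applying John's theorem to $\operatorname{conv}(\pm\mathcal P)$ and dividing payoffs by $\sqrt n$. The normalization therefore does not affect exponents of $T$.

### 2.2 Stable minimizers via Gaussian perturbation

Where Garber & Kretzu use a proximal term, we use a Gaussian version of the Steiner points from convex body chasing (Bubeck et al., 2020; Sellke, 2020). Let $G:\mathcal P\to[0,\infty)$ be convex and continuous with minimum $0$, and let $\xi\sim N(0,I_n)$. Define
$$\Phi_G(\xi)=\min_{p\in\mathcal P}\{G(p)+\xi^\top p\},\qquad \operatorname{st}(G)=\mathbb E\,\arg\min_{p\in\mathcal P}\{G(p)+\xi^\top p\}.$$

**Lemma 2.1.** *The point $\operatorname{st}(G)\in\mathcal P$ is well defined, and*
$$|\Phi_G(\xi)|\le\|\xi\|,\qquad \operatorname{st}(G)=\mathbb E[\xi\,\Phi_G(\xi)],\qquad G(\operatorname{st}(G))\le\sqrt n .$$

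*Proof.* The function $\Phi_G$ is concave and 1-Lipschitz, and every minimizer is a supergradient. Hence for almost every $\xi$ the minimizer $p(\xi)$ is unique and equals $\nabla\Phi_G(\xi)$. Gaussian integration by parts gives the middle identity.

Let $G(p^\circ)=0$. Then $-\|\xi\|\le\Phi_G(\xi)\le\xi^\top p^\circ$, which gives the first claim. It also gives $G(p(\xi))\le\xi^\top p^\circ+\|\xi\|$, and Jensen's inequality yields the last claim. ∎

## 3 Penalty-based Algorithm with Revised Targets

Algorithm 1 assigns to each past round $s$ a *tag* $y_s\in S_T$, and maintains the residual $r=\sum_s(u(p_s,\ell_s)-y_s)$. Since $S_T$ is convex, $\mathrm{Err}_T\le\|r\|/T$ at the end. Tags are responses to maximin actions, as in Bernstein & Shimkin (2015).

Let $\Lambda$ be a $\delta$-net of the unit sphere of $\mathbb R^d$ with $|\Lambda|=O_d(\delta^{1-d})$. Let $\lambda(r)$ maximize $\lambda^\top r$ over $\Lambda$, with fixed tie-breaking. Each direction $\lambda$ stores the set $\mathcal T_\lambda$ of rounds played with it, a *witness* $w_\lambda\in S_T$, and a *level* $v_\lambda=\lambda^\top w_\lambda$.

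---

**Algorithm 1: Penalty Method with Revised Targets**

**Data:** parameters $T,\delta,\tau$. Set $r\gets0$, and $\mathcal T_\lambda\gets\emptyset$, $v_\lambda\gets-\infty$ for all $\lambda\in\Lambda$.

For $t=1,\dots,T$:

1. *(Revisions.)* While the direction $\lambda=\lambda(r)$ has some $s\in\mathcal T_\lambda$ with $v_\lambda-\lambda^\top y_s>6\delta$, set $r\gets r+y_s-w_\lambda$ and then $y_s\gets w_\lambda$. The direction is recomputed after each revision.
2. Set $\lambda\gets\lambda(r)$. Play $p_t=\operatorname{st}(G)$, where $G=0$ if $\mathcal T_\lambda$ is empty, and otherwise
$$G(p)=\frac{|\mathcal T_\lambda|}{2\tau}\max_{s\in\mathcal T_\lambda}\big(\lambda^\top u(p,\ell_s)-v_\lambda\big)_+ .$$
3. Observe $\ell_t$ and add $t$ to $\mathcal T_\lambda$. Let $q$ maximize $\min_{p\in\mathcal P}\lambda^\top u(p,q)$ over $\operatorname{conv}\{\ell_s:s\in\mathcal T_\lambda\}$.
4. Let $w=u(p^*(q),q)$. If $\lambda^\top w>v_\lambda$, set $w_\lambda\gets w$ and $v_\lambda\gets\lambda^\top w$.
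5. Set $y_t\gets w_\lambda$ and $r\gets r+u(p_t,\ell_t)-y_t$.

---

**Theorem 3.1.** *Let $\tau=3\sqrt{\ln T}$ and $\Gamma=\sqrt n\,(3+2\tau(2+\ln T))$. With $\delta=\min\{1,(\Gamma/T)^{1/d}\}$, Algorithm 1 guarantees, for every sequence $\ell_1,\dots,\ell_T$,*
$$\mathrm{Err}_T=O_d\Big(\Big(\frac{\sqrt n\,\log^{3/2}T}{T}\Big)^{1/d}\Big).$$
*It evaluates $p^*$ once per round and makes at most $T/(3\delta)$ revisions in total.*

The proof rests on the following interval guarantee for constraints whose right-hand side rises over time.

**Lemma 3.2.** *Let $K\le T$, let $c_1,\dots,c_K$ lie in the unit ball, and let $-1\le v_1\le\dots\le v_K\le1$. Suppose that for every $k$ some $p\in\mathcal P$ satisfies $c_j^\top p\le v_k$ for all $j\le k$. Put $G_0=0$, $v_0=v_1$, and*
$$G_k(p)=\frac k{2\tau}\max_{j\le k}(c_j^\top p-v_k)_+,\qquad p_k=\operatorname{st}(G_{k-1}),\qquad a_k=(k-1)(v_k-v_{k-1}).$$
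*Then every interval $I\subseteq[K]$ satisfies*
$$\sum_{k\in I}(c_k^\top p_k-v_k)\le\Gamma+\frac12\sum_{k\in I}a_k .$$

*Proof.* Each $G_k$ has minimum $0$, so Lemma 2.1 gives $G_k(p_{k+1})\le\sqrt n$. Therefore
$$c_k^\top p_k-v_k\le\|p_{k+1}-p_k\|+\frac{2\tau\sqrt n}{k}.\tag{1}$$

We next bound the movement. Adding a constraint and increasing the weight can only increase the penalty, so $G_k\ge G_{k-1}-a_k/(2\tau)$. Hence
$$D_k(\xi):=\Phi_{G_k}(\xi)-\Phi_{G_{k-1}}(\xi)+\frac{a_k}{2\tau}$$
satisfies $0\le D_k\le2\|\xi\|+T$. By Lemma 2.1, $p_{k+1}-p_k=\mathbb E[\xi D_k]$.

For a unit vector $e$ we have $\mathbb E(e^\top\xi-\tau)_+^2\le e^{-\tau^2/2}=T^{-9/2}$. Using $D_k\ge0$ and Cauchy–Schwarz,
$$\mathbb E[(e^\top\xi)D_k]\le\tau\,\mathbb ED_k+T^{-9/4}(2\sqrt n+T)\le\tau\,\mathbb ED_k+\frac{3\sqrt n}T .$$
The terms $\Phi_{G_k}$ telescope over $I$, and each has expectation at most $\sqrt n$ in absolute value. Thus
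$$\sum_{k\in I}\|p_{k+1}-p_k\|\le2\tau\sqrt n+3\sqrt n+\frac12\sum_{k\in I}a_k .$$
Summing (1) and using $\sum_{k\le T}1/k\le1+\ln T$ completes the proof. ∎

*Proof of Theorem 3.1.* A revision raises $\lambda^\top y_s\in[-1,1]$ by more than $6\delta$. Each tag is therefore revised at most $1/(3\delta)$ times. Since $\mathrm{Err}_T\le2$, we may assume $\Gamma\le T$.

Fix a direction $\lambda$, and number its rounds $k=1,\dots,K_\lambda$. Define $c_k$ by $c_k^\top p=\lambda^\top u(p,\ell)$, where $\ell$ is the adversary's action on the $k$-th such round. Let $v_k$ be the level after that round. By the minimax theorem and steps 3–4,
$$\min_p\max_{j\le k}c_j^\top p=\min_p\lambda^\top u(p,q)\le\lambda^\top u(p^*(q),q)\le v_k .$$
So Lemma 3.2 applies to the actions played with $\lambda$.

Call each update of $r$ a *step*. A step is either a revision or a play, and it adds to $r$ a vector $\Delta$ with $\|\Delta\|\le2$. Let $B=2\delta^{1-d}$. If $\|r\|>B$, then
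$$\|r+\Delta\|\le\|r\|+\lambda(r)^\top\Delta+3\delta.\tag{2}$$
For $d=1$ this holds because $r$ cannot change sign. For $d\ge2$ it follows from
$$\|r+\Delta\|\le\|r\|+\frac{r^\top\Delta}{\|r\|}+\frac{\|\Delta\|^2}{2\|r\|},$$
the net property, and $2/B\le\delta$.

If the final residual has norm at most $B$, we are done. Otherwise consider the last step that starts from a residual of norm at most $B$. It ends with norm at most $B+2$. Call all later steps *late*; inequality (2) holds for each of them.

Define the *gain* of a revision as $g=v_\lambda-\lambda^\top y_s>6\delta$. By (2):

- a late revision changes $\|r\|$ by at most $-g+3\delta\le-g/2$;
- a late play changes $\|r\|$ by at most $c_k^\top p_k-v_k+3\delta$.

We now add these changes for one direction $\lambda$. If it has no late play, its contribution is nonpositive. Otherwise let its late plays be $k_1,\dots,k_2$, and consider the quantity
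$$\sum_{s\in\mathcal T_\lambda}(v_\lambda-\lambda^\top y_s).$$
It is always nonnegative. It increases by $a_k$ at the $k$-th play, and decreases by the gain at each revision in direction $\lambda$. By the exit condition of step 1, it is at most $6\delta K_\lambda$ just before any play with $\lambda$. Hence the revisions in direction $\lambda$ between plays $k_1$ and $k_2$, all of which are late, have total gain at least
$$\sum_{k=k_1}^{k_2-1}a_k-6\delta K_\lambda .$$

Apply Lemma 3.2 to $[k_1,k_2-1]$, and bound $c_{k_2}^\top p_{k_2}-v_{k_2}$ by $2$. The late steps in direction $\lambda$ then change $\|r\|$ by at most
$$\Big(\Gamma+2+3\delta K_\lambda+\frac12\sum_{k=k_1}^{k_2-1}a_k\Big)-\frac12\Big(\sum_{k=k_1}^{k_2-1}a_k-6\delta K_\lambda\Big)=\Gamma+2+6\delta K_\lambda .$$
Summing over directions, the final residual satisfies
$$\|r\|\le B+2+|\Lambda|(\Gamma+2)+6\delta T=O_d(\delta T),$$
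because $\delta^{1-d}\Gamma=\delta T$. ∎

**Remark 3.3 (one sample suffices).** For $d\ge2$ the expectation defining $\operatorname{st}(G)$ need not be computed. Play instead the minimizer $\hat p_t$ for one fresh $\xi$, hidden from the adversary, and update $r$ with the realized payoff.

The proof then acquires a sum of the terms $\lambda^\top u(\hat p_t-p_t,\ell_t)$ over a suffix of the rounds. These are martingale differences bounded by $2$. By Doob's inequality, the largest suffix sum has expectation at most $8\sqrt T$, so Theorem 3.1 holds in expectation. Each round then solves one convex program and one bilinear saddle-point problem over $\mathcal P$, which we assume are solved exactly.

## 4 Matching Lower Bound for Two and Three Objectives

Algorithm 1 pays about $\sqrt n$ for each of $\delta^{1-d}$ directions. We show that an adversary can collect almost all of these payments when $d\le3$. It measures the payoff along a direction that follows a random walk, so changing direction costs it nothing in expectation. A walk with step $\delta$ visits about $\delta^{-1}$ points of a segment and nearly $\delta^{-2}$ points of a square.

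**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For $d\in\{2,3\}$ and $n_0\le n\le T^{2/(d+1)}$, there is a game with $d$ objectives, $\mathcal P\subset\mathbb R^n$ and a linear response function, in which every randomized algorithm suffers*
$$\mathbb E\,\mathrm{Err}_T\ge c\,T^{-\epsilon}\big(\sqrt n/T\big)^{1/d}$$
*on some fixed sequence of actions.*

Throughout this section $\alpha\in(0,1/2]$ is fixed, $\nu=d-1$, and $c,C$ denote positive constants depending only on $\alpha$.

The proof uses three lemmas. The first compares two real numbers, with a large margin, by an inner product of fixed dimension. It reuses coordinates across scales as in the embedding of Assouad (1983). The cross terms are removed by a correction of the kind used for paraproducts (Bony, 1981).

**Lemma 4.2.** *There are $D=D(\alpha)$ and bounded maps $\psi,\psi':[0,1]\to\mathbb R^D$ such that $h(x,y)=\psi(x)^\top\psi'(y)$ satisfies, for all $x\ge y$,*
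$$(x-y)^\alpha\le h(x,y)\le2(x-y)^\alpha,\qquad-\tfrac1{100}(x-y)^\alpha\le h(y,x)\le0 .$$

*Proof.* Let $k(z)=\frac32z^\alpha$ for $z\ge0$, and $k(z)=-\frac1{200}|z|^\alpha$ for $z<0$. It suffices to achieve $|h(x,y)-k(x-y)|\le\frac1{200}|x-y|^\alpha$. We use the geometric sums
$$\sum_{j\ge0}2^{-\alpha j}\min\{1,2^j|z|\}\le C|z|^\alpha,\qquad\sum_{j:\,2^j|z|>R}2^{-\alpha j}\le C(|z|/R)^\alpha.\tag{3}$$

Take a smooth $\omega:\mathbb R\to[0,1]$, supported on $\frac12\le|z|\le2$, with $\sum_{j\in\mathbb Z}\omega(2^jz)=1$ for $z\neq0$. The function $\chi=k\omega$ is smooth, and
$$k(z)=\sum_{j\ge0}2^{-\alpha j}\chi(2^jz)\qquad\text{for }|z|\le1 .$$

For $R\ge3$, the Fourier series of $\chi$ on $[-R,R]$ converges in $C^1$. Take a partial sum and subtract its value at $0$. For any small $\epsilon'>0$, this gives a real trigonometric polynomial $\pi$ with $|\pi|\le3$ everywhere and
$$|\pi(z)-\chi(z)|\le\epsilon'\min\{1,|z|\}\qquad\text{on }[-R,R].$$
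By (3), we can fix $R$ and $\epsilon'$ so that
$$\Big|\sum_{j\ge0}2^{-\alpha j}\pi(2^jz)-k(z)\Big|\le\tfrac1{400}|z|^\alpha\qquad\text{for }|z|\le1.\tag{4}$$

By the addition formulas, $\pi(x-y)=f(x)^\top g(y)$ for bounded Lipschitz maps $f,g$ from $\mathbb R$ into a finite-dimensional space. Let $\mu=2^{-\alpha/2}$. For an integer $M$, let $e_0,\dots,e_{M-1}$ be the standard basis of $\mathbb R^M$, and put
$$f_j(x)=\mu^jf(2^jx)\otimes e_{j\bmod M},\qquad g_j(y)=\mu^jg(2^jy)\otimes e_{j\bmod M}.$$
Define
$$h(x,y)=\Big(\sum_if_i(x)\Big)^{\!\top}\Big(\sum_jg_j(y)\Big)-\sum_{i<j}f_i(y)^\top g_j(y)-\sum_{i>j}f_i(x)^\top g_j(x).$$
All series converge absolutely and uniformly. Each correction depends on only one variable, so $h$ is an inner product of bounded finite-dimensional maps. Regrouping gives
$$h(x,y)=\sum_j2^{-\alpha j}\pi(2^j(x-y))+\sum_{i<j}(f_i(x)-f_i(y))^\top g_j(y)+\sum_{i>j}f_i(x)^\top(g_j(y)-g_j(x)).$$

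A term in the last two sums vanishes unless $M$ divides $i-j$. Otherwise its absolute value is at most $C\mu^{i+j}\min\{1,2^{\min(i,j)}|x-y|\}$, with $C$ independent of $M$. By (3), these terms total at most
$$C\,\frac{\mu^M}{1-\mu^M}\,|x-y|^\alpha .$$
For large $M$ this is at most $\frac1{400}|x-y|^\alpha$. Combining with (4) proves the lemma. ∎

Write $h_o(x,y)=h(x,y)-h(y,x)$ and $h_e(x,y)=h(x,y)+h(y,x)$. The first is antisymmetric and the second is symmetric. For $x\ge y$,
$$(x-y)^\alpha\le h_o(x,y)\le3(x-y)^\alpha,\qquad0.99(x-y)^\alpha\le h_e(x,y)\le2(x-y)^\alpha.\tag{5}$$

The second lemma is a form of the classical estimate for the range of a random walk (Dvoretzky & Erdős, 1951).

**Lemma 4.3.** *Let $\nu\in\{1,2\}$ and let $W\ge4$ be an integer. Run a simple random walk on $\mathbb Z^\nu$ from the origin until it reaches the boundary of $[-W,W]^\nu$. Let $X_0,X_1,\dots$ list its distinct sites in order of first visit, with the boundary site repeated forever. Then $(X_j)$ is a martingale. With probability at least $1/2$, it contains at least $N=c_0W^\nu/\ln W$ interior sites, where $c_0>0$ is absolute.*

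*Proof.* The martingale property follows from optional stopping for the bounded stopped walk. For $\nu=1$ there are always at least $W$ interior sites.

For $\nu=2$, let $M=\lfloor W^2/4\rfloor$ and consider the unstopped walk. By Doob's inequality, it reaches the boundary within $M$ steps with probability at most $1/4$. Its return probability after $j$ steps is $O(1/j)$. By Markov's inequality, with probability at least $3/4$ only $O(M\log M)$ pairs of times in $\{0,\dots,M\}$ share a site. In that case Cauchy–Schwarz gives $\Omega(M/\log M)$ distinct sites. ∎

**The game.** Fix an integer $m\ge1$. A *position* is a tuple $z=(x,s,b,\eta)$. It consists of a site $x\in[0,1]^\nu$, a time stamp $s\in[0,1]$, a string $b\in\{-1,0,1\}^m$ and a weight $\eta\in[0,1]$. For positions $z,z'$, let $V\in\mathbb R^\nu$ have entries $V_l=h_o(x'_l,x_l)$, and put
$$A(z,z')=\Big(\sqrt{\eta\eta'}\,h_o(s',s)-\tfrac12V^\top(x+x'),\ V\Big)\in\mathbb R^d .$$
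Note that $A(z,z')=-A(z',z)$.

A *test* with parameters $y\in[0,1]^\nu$, $s_0\in[0,1]$, $i\in[m]$, $\sigma\in\{\pm1\}$ and $\zeta\in[0,1]$ is the function
$$g(z)=\frac1{\sqrt m}\Big[\zeta\,h(s,s_0)(1-\sigma b_i)-\sum_{l\le\nu}h_e(x_l,y_l)\Big].\tag{6}$$

Write $\Psi=(\psi,\psi')$. Let $\phi(z)$ be the concatenation of
$$\Psi(x_l),\quad x_l\Psi(x_l)\quad(l\le\nu),\qquad\sqrt\eta\,\Psi(s),\qquad\psi(s),\qquad\psi(s)\otimes b/\sqrt m,$$
scaled by a constant so that $\|\phi\|\le1$. Its dimension is at most $n_0m$, for some $n_0=n_0(\alpha)$.

Every test equals $g^\top\phi(z)$ for a vector $g$ of norm at most $C$, and we identify the two. Likewise $A(z,z')=\tilde A(\phi(z),\phi(z'))$ for a bilinear map $\tilde A$ of norm at most $C$. Since $A$ is antisymmetric, we may replace $\tilde A$ by its antisymmetric part, so that $\tilde A(p,p)=0$ for all $p$.

For a set $Z$ of positions, the game $\mathcal G(Z)$ is
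$$\mathcal P=\overline{\operatorname{conv}}\,\phi(Z),\qquad\mathcal L=\mathcal P\times\{g:\|g\|\le C\},$$
$$u(p,(p',g))=c_1\big(\tilde A(p,p')+(g^\top p)\,\mathbf e\big),\qquad p^*(p',g)=p'.$$
Here $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$, and $c_1=c_1(\alpha)>0$ enforces the normalization of Section 2.1. The response is a coordinate projection.

A *scale* is a triple $(\rho,\delta,H)$ with $0<\rho\le1/4$ and $0<\delta\le\rho^4/1024$, such that $H$ and $W=\rho/\delta$ are positive integers. With $N$ as in Lemma 4.3, put
$$\gamma=\frac{\delta^{2\alpha}}{200}\min\Big\{\delta,\ \frac1{\sqrt m},\ \frac{\sqrt m\,N}H\Big\},\tag{7}$$
$$Z(\rho,\delta,H)=\{\rho,\rho+\delta,\dots,3\rho\}^\nu\times\{0,\tfrac1H,\dots,1\}\times\{-1,0,1\}^m\times\{\gamma\}.$$

**Lemma 4.4.** *Suppose $Z\supseteq Z(\rho,\delta,H)$, and every other position of $Z$ has its site at $\ell_\infty$-distance at least $\rho/4$ from $[\rho,3\rho]^\nu$. Then for every $T\le H$, every randomized algorithm for $\mathcal G(Z)$ suffers $\mathbb E\,\mathrm{Err}_T\ge c\,\gamma H^{-\alpha}$ on some fixed sequence.*

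*Proof.* We describe a random sequence that does not depend on the learner. Let $\theta=20\gamma\sqrt m\,\delta^{-\alpha}$. By (7), $\theta\le1$ and $\theta H\le mN/2$.

Independently draw the sites $(X_j)$ of Lemma 4.3, Bernoulli($\theta$) coins $\kappa_t$, and uniform signs $\sigma_t$. For each round $t$, write
$$\sum_{t'<t}\kappa_{t'}=m\,j_t+(i_t-1)\quad\text{with }i_t\in[m],\qquad Y_t=2\rho\mathbf 1+\delta X_{j_t}.$$
Call round $t$ *live* if $X_{j_t}$ is an interior site. The adversary keeps a string $b$, which starts at $0$ and is reset to $0$ whenever $j_t$ increases. It plays $\ell_t=(\phi(z_t),g_t)$, defined as follows.

- On a live round with $\kappa_t=0$, it takes $g_t=0$ and $z_t=(Y_t,t/H,b,\gamma)$.
- On a live round with $\kappa_t=1$, it first sets $b_{i_t}=\sigma_t$ and then takes $z_t=(Y_t,t/H,b,\gamma)$. The vector $g_t$ is the test with $y=Y_t$, $s_0=(t-1)/H$, $i=i_t$, $\sigma=\sigma_t$ and $\zeta=\delta^\alpha/5$.
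- On any other round, it takes $g_t=0$ and $z_t=(Y_t,1,0,\gamma)$.

*The target lies on a ray.* We claim that $g_t(z_{t'})\le0$ for all $t,t'$. Suppose $g_t\neq0$.

- If $Y_{t'}\ne Y_t$, the bracket in (6) is at most $4\zeta-0.99\delta^\alpha<0$.
- If $Y_{t'}=Y_t$ and $t'<t$, the stamp of $z_{t'}$ is at most $s_0$, so $h\le0$ by Lemma 4.2.
- If $Y_{t'}=Y_t$ and $t'\ge t$, then $j_{t'}=j_t$, because interior sites are not repeated. The string of $z_{t'}$ thus has $b_{i_t}=\sigma_t$, and the test vanishes.

This proves the claim. By bilinearity, every $q=(p',g)\in Q_T$ has $g^\top p'\le0$. Since $u(p^*(q),q)=c_1(g^\top p')\mathbf e$, the set $S_T$ consists of nonpositive multiples of $\mathbf e$.

Put $\lambda_t=(1,Y_t)$ and $u_t=u(p_t,\ell_t)$. As $\|\lambda_T\|\le\sqrt3$,
$$\sqrt3\,T\cdot\mathbb E\,\mathrm{Err}_T\ge\mathbb E\sum_t\lambda_T^\top u_t=\sum_t\mathbb E\,\lambda_t^\top u_t.\tag{8}$$
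To see the equality, condition on the coins, the signs and the learner's randomness. Then $j_t\le j_T$ are fixed, $u_t$ is a function of $X_0,\dots,X_{j_t}$, and $(X_j)$ is still a martingale.

*Every action loses on a live round.* Condition on the past and on $Y_t=y$. The variables $\kappa_t,\sigma_t$ are independent of these and of $p_t$, and $A$ does not depend on strings. For $p_t=\phi(z)$ with $z=(x,s,b,\eta)\in Z$, the conditional mean of $\lambda_t^\top u_t/c_1$ is
$$J(z)=\tfrac12\sum_lh_o(y_l,x_l)(y_l-x_l)+\sqrt{\eta\gamma}\,h_o(\tfrac tH,s)+4\gamma\,h(s,\tfrac{t-1}H)-20\gamma\delta^{-\alpha}\sum_lh_e(x_l,y_l).$$

First let $x=y$. Then $\eta=\gamma$, both sums vanish, and $s$ is a multiple of $1/H$. By Lemma 4.2 and (5),
$$J(z)\ge\begin{cases}\gamma\big[(\frac tH-s)^\alpha-0.04(\frac{t-1}H-s)^\alpha\big]&\text{if }s\le\frac{t-1}H,\\[3pt]\gamma\big[4(s-\frac{t-1}H)^\alpha-3(s-\frac tH)^\alpha\big]&\text{if }s\ge\frac tH.\end{cases}$$
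Both expressions are at least $0.96\,\gamma H^{-\alpha}$.

Now let $x\ne y$. By the same bounds,
$$J(z)\ge\tfrac12\|x-y\|_\infty^{1+\alpha}-3\sqrt{\eta\gamma}-81\gamma\delta^{-\alpha}.\tag{9}$$
If $z\in Z(\rho,\delta,H)$, then $\eta=\gamma$ and the first term is at least $\delta^{1+\alpha}/2\ge100\gamma\delta^{-\alpha}$. Hence $J(z)\ge\gamma$. For any other $z\in Z$, the first term is at least $\rho^2/32\ge\sqrt\delta$. The subtracted terms are at most $\sqrt\delta/4$ and $\sqrt\delta/2$, so again $J(z)\ge\gamma$.

The conditional mean is linear in $p_t$, so the bound $0.96\,c_1\gamma H^{-\alpha}$ holds for every $p_t\in\mathcal P$.

*Conclusion.* On a round that is not live, $\lambda_t^\top u_t\ge0$. For $x=y$ this follows from $h_o(1,s)\ge0$, and for $x\ne y$ the lower bound (9) still applies.

By Markov's inequality, $\sum_{t\le T}\kappa_t<mN$ with probability at least $1/2$. Independently, the walk has at least $N$ interior sites with probability at least $1/2$. When both events occur, all rounds are live. Each round is thus live with probability at least $1/4$, and (8) gives $\mathbb E\,\mathrm{Err}_T\ge c\gamma H^{-\alpha}$. Some realization of the sequence attains this bound. ∎

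*Proof of Theorem 4.1.* Take $\alpha=\epsilon/3$ and $m=\lfloor n/n_0\rfloor$, padding the features with zeros to dimension $n$. Use the scale
$$\rho=\tfrac14,\qquad H=T,\qquad W=\big\lceil2^{16}(T/\sqrt m)^{1/d}\big\rceil,\qquad\delta=\frac1{4W}.$$
Then $\delta=\Theta((\sqrt m/T)^{1/d})$, and in particular $\delta\ge cT^{-1/2}$. The assumption $n\le T^{2/(d+1)}$ gives $\delta\le1/\sqrt m$. Moreover,
$$\frac{\sqrt m\,N}T\ge\frac{c\,\delta^d\,\delta^{1-d}}{\ln T}=\frac{c\,\delta}{\ln T}.$$
By (7) and Lemma 4.4 with $Z=Z(\rho,\delta,H)$,
$$\mathbb E\,\mathrm{Err}_T\ge\frac{c\,\delta^{1+2\alpha}T^{-\alpha}}{\ln T}\ge\frac{c\,\delta\,T^{-2\alpha}}{\ln T}\ge c\,T^{-\epsilon}\big(\sqrt n/T\big)^{1/d}.\qquad∎$$

## 5 Fixed Game Setting

The game in Theorem 4.1 depends on the horizon. This leaves open whether each individual game admits the rate $T^{-1/2}$ with a constant of its own. With three objectives it does not, because all scales fit into one game.

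**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there are $c>0$ and a finite-dimensional game, with $d=3$ and a linear response function, with the following property. For every $T$, every randomized algorithm suffers $\mathbb E\,\mathrm{Err}_T\ge c\,T^{-1/3-\epsilon}$ on some fixed sequence.*

*Proof.* Let $m=1$ and $\alpha=\epsilon/5$, and fix an integer $a\ge\max\{9,2/\epsilon\}$. For $j\ge1$ put
$$\rho_j=4^{-j},\qquad\delta_j=\rho_j^{\,a},\qquad H_j=\delta_j^{-3}.$$
Each triple is a scale. Consider the game $\mathcal G(Z)$ with $Z=\bigcup_jZ(\rho_j,\delta_j,H_j)$. Its dimension depends only on $\alpha$. The square $[\rho_j,3\rho_j]^2$ is at $\ell_\infty$-distance at least $\rho_j/4$ from all the other squares, so Lemma 4.4 applies at every scale.

Given $T$, take the least $j$ with $H_j\ge T$, so that $H_j\le4^{3a}T$. At this scale $N/H_j\ge c\rho_j^2\delta_j/\ln H_j$. Therefore
$$\mathbb E\,\mathrm{Err}_T\ge\frac{c\,\rho_j^2\,\delta_j^{1+2\alpha}H_j^{-\alpha}}{\ln H_j}=\frac{c\,H_j^{-\frac13-\frac{5\alpha}3-\frac2{3a}}}{\ln H_j}\ge c'\,T^{-1/3-\epsilon},$$
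where $c'>0$ depends only on $\epsilon$. ∎

The same threshold holds for the constraint problem of Example II. In the game above, consider the three constraints $w^\top u\le0$ for
$$w\in\{(1,0,0),\ (1,2,0),\ (1,0,2)\}.$$
Against every $q\in Q_T$, the action $p^*(q)$ satisfies all three. Since $\lambda_T$ is a convex combination of these vectors, the lower bound on the right side of (8) also bounds the largest cumulative violation. Thus three such constraints can force cumulative violation $\Omega(T^{2/3-\epsilon})$, whereas Theorem 3.1 gives $\tilde O(\sqrt T)$ for two.
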